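# The Bias of a Kullback–Leibler Risk Estimate Along the Whole EM Iteration and its Application to Emission Tomography

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We bound the bias of the risk estimate REKL of Santos and De Pierro for all iterations of the EM algorithm at once. The system matrix is fixed, nonnegative and of any rank. The data are Poisson with expected total count $N$, and each mean is at least a fixed fraction of $N$. After an event of exponentially small probability is excluded, the bias is $O(T\log(2T)/N)$ over the first $T$ iterations. Over all iterations it is $O(N^{-1/2}\log^3(N/\delta))$, where $\delta\le1$ is the finite difference step. Both bounds are optimal up to logarithmic factors, and they hold for objects with vanishing pixels.

**Keywords:** Poisson noise, stopping criterion, EM algorithm, risk estimation, Positron Emission Tomography.

**Mathematics Subject Classification:** 47A52, 65F22.

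## 1 Introduction

In photon-limited imaging, a nonnegative vector $x$ has to be recovered from counts

$$b=Kx+\epsilon, \tag{1.1}$$

where $K$ is a nonnegative $m\times n$ matrix and the $b_i$ are independent Poisson variables. Write $\mu=Eb$ and $N=\sum_i\mu_i$. When $K$ is ill-conditioned, the maximum likelihood solution is dominated by noise. A common remedy is to interrupt the EM algorithm (Shepp and Vardi, 1982) at some iterate $x^k$. One would like $k$ to minimize the risk $E\,\mathrm{KL}(\mu,Kx^k)$, which is unknown.

Santos and De Pierro (2009) proposed to minimize a functional, REKL, that costs three reconstructions. Their main theorem says that its mean equals the risk, up to normalization, a constant and two Taylor remainders in $\epsilon$. The constants in these remainders are not estimated, and neither is their dependence on $k$.

Deledalle (2017) derived from the identity of Hudson (1978) an estimate, PUKLA, that is exactly unbiased up to a constant but costs $m+1$ reconstructions. He also proved that a version using the exact Jacobian has bias $O(1/N)$ for a fixed smooth estimator with a bounded higher derivative. The coupled bootstrap of Oliveira, Lei and Tibshirani (2022) is unbiased for a problem with reduced exposure. The work closest to ours is that of Massa and Benvenuto (2020). For a *fixed* EM iterate, a strictly positive matrix and a positive background, they proved that the estimate with the exact Jacobian has bias $O(N^{-1/2})$. They also noted that the remainder of REKL had not been shown to be negligible.

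Results for fixed $k$ do not reach the iterates among which a stopping rule has to choose. In the example of Section 4, the risk tends to infinity as long as $k=o(\sqrt N)$, although its infimum over $k$ stays bounded. Moreover, the second derivatives of the iterates with respect to the data are unbounded in $k$.

The goal of this paper is a bound valid for every $k$. We fix $K$ and assume that all $\mu_i/N$ are bounded below. Outside an exponentially unlikely event, we show that the bias over the first $T$ iterations is at most

$$\frac{\min\{T,\sqrt N\}}{N}$$

times logarithmic factors, and that this order is attained. The result concerns REKL as it is computed, with its random probe and its finite difference. The matrix may have zero entries and a kernel, and the object may vanish on some pixels. The key step shows that the $k$-th fit is holomorphic in the normalized data on a ball of radius $c/k$, with Lipschitz constant $O(\log 2k)$.

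Section 2 describes the problem and collects known tools. Section 3 states and proves the main result. Section 4 applies it to the stopping problem and proves its sharpness, and Section 5 contains some final remarks.

## 2 The PET Problem and Mathematical Preliminaries

In Positron Emission Tomography (PET), $x_j$ is the activity in pixel $j$ and $b_i$ is the count for the $i$-th pair of detectors. We assume that $m\ge2$ and that $K=(a_{ij})\ge0$ has no zero row or column. Rescaling the pixels does not change the EM fits, so we take each column $K_j$ to have sum one.

Products, quotients and functions of vectors are componentwise. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $\|v\|_D^2=\bar v^tDv$. Put

$$L(q,y)=\sum_i(q_i\log y_i-y_i),\qquad \mathrm{KL}(q,y)=\sum_i\Big(q_i\log\frac{q_i}{y_i}-q_i+y_i\Big).$$

For data $q>0$ and a fixed image $x^0>0$, the EM algorithm is

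$$x^{l+1}=x^lM^l,\qquad M^l=K^t(q/y^l),\qquad y^l=Kx^l. \tag{2.1}$$

For $k\ge1$, the fit $y^k(q)$ is homogeneous of degree one in $q$ and does not depend on the scale of $x^0$. The influence operator is $A_k(q)=\log y^k(q)$.

Let $w\sim\mathcal N(0,I)$ be independent of $b$, and let $0<\delta\le1$. The functional of Santos and De Pierro (2009, (4.4)), whose last term is a randomized trace in the manner of Girard (1989), is

$$\mathrm{REKL}(k)=-\frac1mL(b,y^k(b))+\frac{w^t\mathrm{diag}(b)\big(A_k(b+\delta w)-A_k(b-\delta w)\big)}{2\delta\,w^tw}. \tag{2.2}$$

Deledalle's estimate is

$$\mathrm{PUKLA}(k)=\sum_i y^k_i(b)-\sum_ib_i\,A_k(b-e_i)_i. \tag{2.3}$$

We fix $p_0>0$ and assume that $p=\mu/N$ satisfies $p_i\ge p_0$ for all $i$. It is not necessary that $\mu$ have the form $Kx$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$, $x^0$ and $p_0$.

With positive probability $b=0$, and then the loss is infinite. Some event must therefore be excluded. We write $E_\Omega$ for the expectation conditional on

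$$\Omega=\{|b_i-\mu_i|\le\mu_i/2\text{ for all }i,\ \ \|w\|\le\sqrt N\}.$$

Chernoff's bound gives $P(\Omega^c)\le Ce^{-cN}$. On $\Omega$, for large $N$, all the data vectors in (2.2) and (2.3) belong to $N\mathcal Q$, where $\mathcal Q=[p_0/4,2]^m$.

For $q\in\mathcal Q$, scale $x^0$ to have the same sum as $q$. All iterates then have this sum. The maximizers $\hat x\ge0$ of $L(q,Kx)$ share one fit $\hat y=\hat y(q)$, which also has this sum. They are characterized by the Kuhn–Tucker conditions

$$\hat M:=K^t(q/\hat y)\le1,\qquad \hat x_j=0\ \text{ whenever }\hat M_j<1.$$

We put

$$r_l=y^l-\hat y,\qquad d_l=L(q,\hat y)-L(q,y^l),\qquad D=\mathrm{diag}(q/\hat y^2),\qquad X_l=\mathrm{diag}(x^l).$$

The first lemma is essentially classical (Csiszár and Tusnády, 1984; Vardi, Shepp and Kaufman, 1985).

**Lemma 2.1.** *For $q\in\mathcal Q$, the entries of $y^l,\hat y,M^l,\hat M$ lie in $[c,C]$. The map $\hat y$ is Lipschitz on $\mathcal Q$, and*

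$$c\|r_l\|^2+\sum_j(1-\hat M_j)x^l_j\le d_l, \tag{2.4}$$

$$c\|M^l-1\|_{X_l}^2\le d_l-d_{l+1}, \tag{2.5}$$

$$\sum_{t\ge l}d_t\le \mathrm{KL}(\hat x,x^l)\quad\text{for every maximizer }\hat x. \tag{2.6}$$

*In particular, $\sum_l\|r_l\|^2\le C$.*

*Proof.* By Jensen's inequality,

$$d_l-d_{l+1}=\sum_iq_i\log\sum_j\frac{a_{ij}x^l_j}{y^l_i}M^l_j\ge\sum_jx_j^lM_j^l\log M_j^l=\mathrm{KL}(x^{l+1},x^l).$$

Thus $L(q,\hat y)\ge L(q,y^l)\ge L(q,y^0)\ge-C$. This gives the bounds on the entries, and then (2.5). Inequality (2.4) follows from

$$d_l=\sum_iq_i\Big(\frac{y_i^l}{\hat y_i}-1-\log\frac{y_i^l}{\hat y_i}\Big)+\sum_j(1-\hat M_j)x_j^l .$$

If $\hat x_j>0$, the weights $a_{ij}q_i/\hat y_i$ sum to one over $i$. A second use of Jensen's inequality gives

$$\mathrm{KL}(\hat x,x^l)-\mathrm{KL}(\hat x,x^{l+1})=\sum_j\hat x_j\log M^l_j\ge d_l,$$

and hence (2.6). Finally, the optimality conditions for $q$ and $q'$ imply $(q/\hat y-q'/\hat y')^t(\hat y-\hat y')\ge0$. Therefore $\|\hat y-\hat y'\|\le C\|q-q'\|$. □

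We use two known facts about a fixed matrix.

**(H)** (Hoffman, 1952.) If $Kx=y$ has a nonnegative solution, every $x'\ge0$ is within $C\|Kx'-y\|$ of such a solution, with $C$ independent of $y$.

**(W)** (Ben-Tal and Teboulle, 1990.) For a linear system of full column rank and any positive diagonal weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

**Lemma 2.2.** *Let $\xi\in\mathbb R^n$ be positive. For each $z\in\mathbb R^n$ there is a unique $\Theta(z)$ in the range of $K$ such that $K\exp(K^t\Theta(z)+z)=K\xi$. Moreover $\Theta(\log\xi)=0$, and $\Theta$ has a Lipschitz constant depending only on $K$.*

*Proof.* The equation characterizes the minimizer of $\sum_j\exp(K_j^t\theta+z_j)-\xi^tK^t\theta$, which is strictly convex and coercive on the range of $K$. By the implicit function theorem $\Theta$ is smooth. Its derivative $\dot\theta$ in a direction $\dot z$ solves $KX(K^t\dot\theta+\dot z)=0$ for a positive diagonal matrix $X$. Applying (W) in a basis of the range of $K$ gives $\|\dot\theta\|\le C\|\dot z\|$, whatever $X$ is. □

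We also record an inequality for nonnegative numbers, which follows by induction:

$$a_{l+1}\le(a_l^2+\sigma_l)^{1/2}+\tau_l\ \ (l<k)\quad\Longrightarrow\quad a_k\le\Big(a_0^2+\sum_{l<k}\sigma_l\Big)^{1/2}+\sum_{l<k}\tau_l. \tag{2.7}$$

## 3 Main Theoretical Result

Define the risk and the bias by

$$R(k)=E_\Omega\,\mathrm{KL}(\mu,y^k(b)),\qquad B(k)=m\,E_\Omega\,\mathrm{REKL}(k)+L(\mu,\mu)-R(k).$$

Apart from the conditioning, $B(k)/m$ is the remainder in the theorem of Santos and De Pierro.

**Theorem 3.1.** *Let $K$, $x^0$ and $p_0$ be as in Section 2. There are constants $C$ and $N_0$, depending only on them, with the following property. Let $N\ge N_0$, $\min_i\mu_i\ge p_0N$, $0<\delta\le1$ and $1\le T\le\infty$, and put*

$$\eta(T)=\min\Big\{\frac{T\log(2T)}N,\ \frac{\log^3(N/\delta)}{\sqrt N}\Big\}.$$

*Then, with suprema over the integers $1\le k\le T$,*

$$\sup_k|B(k)|\le C\eta(T), \tag{3.1}$$

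$$E_\Omega\sup_k\big|m\,E_\Omega(\mathrm{REKL}(k)\mid b)-\mathrm{PUKLA}(k)\big|\le C\eta(T). \tag{3.2}$$

The proof rests on three deterministic lemmas. Put $h_l=1+\log(l+1)$.

The first lemma improves the rate $d_k=O(1/k)$ given by (2.6), uniformly in the data. We treat EM as a perturbed gradient method in a dual variable. Related ideas appear in dual gradient methods for linear equations (Jin, 2022), in the mirror descent interpretation of EM (Clerc, Martin, Papadakis and Steidl, 2026), and in the logarithmic bounds on maximum entropy multipliers of Straszak and Vishnoi (2019).

**Lemma 3.2.** *For $q\in\mathcal Q$ and $k\ge1$,*

$$\sum_{l<k}(l+1)d_l\le Ch_k^2,\qquad d_k\le\frac{Ch_k^2}{k^2},\qquad\sum_{l\le k}\|r_l\|\le Ch_k^2 .$$

*Proof.* Since $d_l$ is nonincreasing, the last two bounds follow from the first and (2.4).

We have $M^l=\hat M-K^tDr_l+O(\|r_l\|^2)$, and therefore

$$\hat M\log M^l=-\beta-K^tDr_l+O(\|r_l\|^2),\qquad\beta=-\hat M\log\hat M\ge0 .$$

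Let $\theta_l=-\sum_{t<l}Dr_t$, and define $z_l$ by

$$\hat M\log x^l+l\beta=K^t\theta_l+z_l .$$

Then $\|z_0\|+\sum_l\|z_{l+1}-z_l\|\le C$.

Fix a maximizer $\hat x$ and apply Lemma 2.2 with $\xi_j=\hat x_j+k^{-2}$. The vectors $\theta_l^*=\Theta(z_l)$ satisfy

$$\|\theta^*_l\|\le Ch_k,\qquad\sum_l\|\theta^*_{l+1}-\theta^*_l\|\le C. \tag{3.3}$$

Fix $l<k$, and write $x=x^l$ and $x^*=\exp(K^t\theta^*_l+z_l)$. Since $Kx^*=\hat y+O(k^{-2})$, (H) gives a maximizer $\tilde x$ with $\|\tilde x-x^*\|\le Ck^{-2}$. Also $\|\theta_l-\theta_l^*\|\le Ck$ and $\|\log x\|\le Ck$. Hence

$$(\theta_l-\theta^*_l)^tr_l=\sum_j(x_j-x_j^*)\big(\hat M_j\log x_j+l\beta_j-\log x^*_j\big)+O(1/k).$$

We bound each term of the sum from below.

If $\hat M_j=1$, the term is $(x_j-x^*_j)\log(x_j/x_j^*)$. This is at least $\mathrm{KL}(x_j^*,x_j)\ge\mathrm{KL}(\tilde x_j,x_j)-C/k$.

If $\hat M_j<1$, then $\tilde x_j=0$ and $x_j^*\le Ck^{-2}$, so the part multiplied by $x_j^*$ is $O(1/k)$. As $x_j\le C$, the other part is at least

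$$x_j\big(\log(x_j/x_j^*)-C\big)\ge x_j-e^Cx_j^*=\mathrm{KL}(\tilde x_j,x_j)-e^Cx_j^*.$$

By (2.6), it follows that $(\theta_l-\theta_l^*)^tr_l\ge\sum_{t\ge l}d_t-C/k$. Expanding the square gives

$$\|\theta_{l+1}-\theta^*_l\|_{D^{-1}}^2\le\|\theta_l-\theta_l^*\|^2_{D^{-1}}-2\sum_{t\ge l}d_t+C\Big(\frac1k+\|r_l\|^2\Big). \tag{3.4}$$

First drop the negative term. Then (2.7) and (3.3) give $\|\theta_l-\theta^*_l\|\le Ch_k$ for $l\le k$. We may therefore replace $\theta_l^*$ by $\theta^*_{l+1}$ on the left of (3.4), at a cost of $Ch_k\|\theta^*_{l+1}-\theta_l^*\|$. Summing over $l<k$ yields $\sum_{l<k}\sum_{t\ge l}d_t\le Ch_k^2$, which implies the first bound. □

The second lemma controls the dependence of the iterates on the data.

**Lemma 3.3.** *There are constants $c_0,C_0$ such that, for $q\in\mathcal Q$ and $k\ge1$, the map $s\mapsto y^k(q+s)$ is holomorphic on the complex ball $\|s\|<c_0/k$ and satisfies*

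$$\|y^k(q+s)-y^k(q)\|\le C_0h_k\|s\|.$$

*Consequently,*

$$\|\nabla^\nu A_k(q)\|\le Ck^{\nu-1}h_k\qquad(\nu=1,2,3). \tag{3.5}$$

*Proof.* Run (2.1) with the data $q+s$ from the same $x^0$. Write the perturbed iterates as $x^le^{v_l}$, with $v_0=0$, and put

$$u_l=KX_l(e^{v_l}-1),\qquad U_l=\|s\|+\max_{t\le l}\|u_t\|.$$

We prove by induction that these quantities are defined for $l\le k$, and that

$$\|v_l\|\le1/10,\qquad U_l\le C_0h_l\|s\|. \tag{3.6}$$

We shall choose $C_0\ge1$ first, and then $c_0$ so that $C_0c_0$ is small. The constants $C$ below depend on neither.

Suppose that (3.6) holds for $l\le l_1$, where $l_1<k$. All indices $l$ below are in this range. Put $\kappa_l=\|r_l\|+U_l$. Since $U_l\le C_0c_0h_l/k$, Lemmas 2.1 and 3.2 give

$$\sum_{t\le l}\kappa_t\le Ch_l^2,\qquad\sum_{t\le l}\kappa_t^2\le C .$$

Let $\tilde u_l=u_l-\hat ys/q$ and $g_l=K^tD\tilde u_l$. The perturbed multiplier is

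$$\tilde M^l=K^t\frac{q+s}{y^l+u_l}=M^l-g_l+O(\kappa_lU_l). \tag{3.7}$$

As $U_l$ is small, the denominators do not vanish and $v_{l+1}=v_l+\log(\tilde M^l/M^l)$ is defined.

*Step 1: the images.* By (3.7), $\hat M(v_{l+1}-v_l)=-g_l+O(\kappa_lU_l)$. With $\vartheta_l=-\sum_{t<l}D\tilde u_t$ we can therefore write

$$\hat Mv_l=K^t\vartheta_l+\zeta_l,\qquad\|\zeta_l\|+\|\zeta_{l+1}\|\le Ch_l^2U_l .$$

For a complex number $|v|\le1/10$ we have $\mathrm{Re}\,\bar v(e^v-1)\ge|v|^2/2$ and $|e^v-1|\le2|v|$. Hence

$$\mathrm{Re}\,\bar\vartheta_l^{\,t}u_l=\sum_jx_j^l\,\mathrm{Re}\Big[\overline{(\hat Mv_l-\zeta_l)_j}\,(e^{v_l}-1)_j\Big]\ge-C\|\zeta_l\|^2 .$$

Since $\vartheta_{l+1}=\vartheta_l-Du_l+s/\hat y$, we get

$$\|\vartheta_{l+1}\|_{D^{-1}}\le\big(\|\vartheta_l\|_{D^{-1}}^2+Ch_l^4U_l^2\big)^{1/2}+C\|s\|.$$

By (2.7),

$$\|v_l\|+\|v_{l+1}\|\le C(l+1)\|s\|+C\sqrt{l+1}\,h_l^2U_l. \tag{3.8}$$

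The right side is at most $CC_0(l+1)\|s\|\le CC_0c_0$. This proves the first part of (3.6) at $l_1+1$.

*Step 2: the fits.* Subtracting the two EM recursions gives

$$\tilde u_{l+1}-\tilde u_l=KX_l\big[e^{v_l}(\tilde M^l-M^l)+(e^{v_l}-1)(M^l-1)\big]=-KX_l(e^{v_l}g_l-f_l),$$

where, by (3.7) and (2.5),

$$\|f_l\|_{X_l}^2\le C\kappa_l^2U_l^2+C\|v_l\|^2(d_l-d_{l+1}).$$

For any vector $a$, the Cauchy–Schwarz inequality and $\hat M\le1$ give

$$\|KX_la\|_D^2\le\sum_i\frac{q_iy_i^l}{\hat y_i^2}\sum_ja_{ij}x^l_j|a_j|^2\le(1+C\|r_l\|)\|a\|^2_{X_l}.$$

Also $2\,\mathrm{Re}\,e^v-|e^v|^2=1-|e^v-1|^2\ge1/2$ for $|v|\le1/10$. Expanding the square and using Young's inequality,

$$\begin{aligned}
\|\tilde u_{l+1}\|_D^2-\|\tilde u_l\|_D^2&\le\big(C\|r_l\|-\tfrac12\big)\|g_l\|_{X_l}^2+C\|g_l\|_{X_l}\|f_l\|_{X_l}+C\|f_l\|_{X_l}^2\\
&\le C\|r_l\|^2U_l^2+C\|f_l\|_{X_l}^2 .
\end{aligned}$$

We sum these inequalities and insert (3.8):

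$$U_{l+1}^2\le C\|s\|^2\Big(1+\sum_{t\le l}(t+1)^2(d_t-d_{t+1})\Big)+C\sum_{t\le l}\omega_tU_t^2,$$

where $\omega_t=\kappa_t^2+(t+1)h_t^4(d_t-d_{t+1})$.

By summation by parts and Lemma 3.2, the first sum is at most $Ch_l^2$. Grouping the indices into dyadic blocks and using $d_t\le Ch_t^2/t^2$ gives $\sum_{t\le l}\omega_t\le C$. The discrete Gronwall inequality now yields $U_{l_1+1}\le Ch_{l_1}\|s\|$. Taking $C_0$ at least this constant closes the induction.

The perturbed fit is obtained by rational operations whose denominators do not vanish, so it is holomorphic. Its logarithm is holomorphic too, because $u_k$ is small. Cauchy's estimates give (3.5). □

For very large $k$, (3.5) says nothing about the change of the Jacobian over one count. The third lemma shows that, for most data, the iterate has by then reached a smooth limit.

Let $V$ be a subspace spanned by columns of $K$ that contains a positive vector. Let $y_V(q)$ maximize $L(q,y)$ over the positive $y\in V$. This point is characterized by $q/y_V-1\perp V$, and it is smooth in $q>0$ by the implicit function theorem. Let $\mathcal F$ be the finite family of the following functions of $q$, for all such $V$:

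1. $1-K_j^t(q/y_V(q))$, for each column $K_j\notin V$;
2. $a^ty_V(q)$, where for each subspace $V'\subsetneq V$ spanned by columns, including $\{0\}$, we fix one unit vector $a\in V$ orthogonal to $V'$.

None of these functions has a critical point. For the first kind, move $q$ in the direction $y_Va$, with $a\perp V$ and $K_j^ta\ne0$. This leaves $y_V$ fixed and moves $q/y_V$ in the direction $a$. For the second kind, move $q$ in the direction $aq/y_V$, which moves $y_V$ in the direction $a$.

Put

$$\gamma(q)=\min\Big\{1,\ \min_{F\in\mathcal F}|F(q)|\Big\}.$$

This function is Lipschitz on $\mathcal Q$.

**Lemma 3.4.** *Let $q\in\mathcal Q$ and $\gamma=\gamma(q)>0$. Then $d_k\le C\gamma^{-C}e^{-c\gamma k}$ for all $k$. Moreover, $\hat y$ coincides with one of the maps $y_V$ at all points of $\mathcal Q$ within distance $c\gamma$ of $q$.*

*Proof.* Let $V$ be spanned by the columns in the support of a maximizer $\hat x$. Then $\hat y=y_V(q)$, and $1-\hat M_j\ge\gamma$ whenever $K_j\notin V$. The distance from $\hat y$ to each proper subspace of $V$ spanned by columns is at least $\gamma$.

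Suppose that $d_l\le c_1\gamma^2$, with $c_1$ small. By (2.4),

$$\sum_{K_j\notin V}x_j^l\le d_l/\gamma,\qquad\Big\|\sum_{K_j\in V}x_j^lK_j-\hat y\Big\|\le C\sqrt{d_l}\le\gamma/4 .$$

The columns $K_j\in V$ with $x_j^l\ge\gamma/(2n)$ span $V$, since $\hat y$ is within $3\gamma/4$ of their span. Choose a basis among them. Set to zero the entries of $x^l$ with $K_j\notin V$, and adjust the entries of the basis by $O(\sqrt{d_l})$ so that the fit becomes $\hat y$.

For small $c_1$ the resulting vector $\tilde x$ is nonnegative, so it is a maximizer. From $\mathrm{KL}(\tilde x_j,x_j^l)\le(\tilde x_j-x_j^l)^2/x_j^l$ we get $\mathrm{KL}(\tilde x,x^l)\le Cd_l/\gamma$. By (2.6), $t\,d_{l+t}\le Cd_l/\gamma$. Thus from this point on, the gap is halved every $O(1/\gamma)$ steps. By Lemma 3.2, the condition $d_l\le c_1\gamma^2$ holds for $l\ge C\gamma^{-1}\log(2/\gamma)$. This proves the first claim.

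In the same way, the columns with $\hat x_j\ge\gamma/(2n)$ span $V$. If $\|q'-q\|\le c\gamma$, then $y_V(q')$ is therefore a nonnegative combination of columns in $V$. The multipliers $K_j^t(q'/y_V(q'))$ equal one for these columns and remain below one for the others. The Kuhn–Tucker conditions give $\hat y(q')=y_V(q')$. □

*Proof of Theorem 3.1.* Let $J_k$ be the matrix whose $i$-th column is $A_k(b)-A_k(b-e_i)$. Then

$$\mathrm{PUKLA}(k)=-L(b,y^k(b))+\mathrm{Tr}(\mathrm{diag}(b)J_k).$$

Conditionally on $\Omega$, the vectors $b$ and $w$ are independent, and $E_\Omega(m\,ww^t/w^tw)=I$. Hence

$$m\,E_\Omega(\mathrm{REKL}(k)\mid b)-\mathrm{PUKLA}(k)=E_\Omega\Big(\frac{m\,w^t\mathrm{diag}(b)\,\rho_k}{w^tw}\ \Big|\ b\Big), \tag{3.9}$$

where

$$\rho_k=\frac{A_k(b+\delta w)-A_k(b-\delta w)}{2\delta}-J_kw .$$

To prove (3.2) it suffices to show that $E_\Omega\sup_{k\le T}S_k\le C\eta(T)$, where $S_k=N\|\rho_k\|/\|w\|$.

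The expression $\rho_k$ vanishes for an affine operator. By homogeneity we may divide all its arguments by $N$. They then lie in $\mathcal Q$, within $(1+\|w\|)/N$ of $b/N$. By (3.5),

$$S_k\le Ch_k\min\{1,\ k(1+\|w\|)/N\}. \tag{3.10}$$

This gives the first term of $\eta(T)$.

For the second term, put $\ell=\log(N/\delta)$, $\gamma=\gamma(b/N)$ and $W=1+\|w\|+\|w\|^{-1}$. Since $m\ge2$, we have $E_\Omega W\le C$. We claim that

$$\sup_{k\ge1}S_k\le CW\ell\,\min\{1,\ \ell/(N\gamma)\}. \tag{3.11}$$

Let $C_1,C_2$ be large constants. There are three cases.

*(i) $N\gamma<C_1(1+\|w\|)$.* The minimum in (3.11) is at least $c/(1+\|w\|)$, so it is enough to show that $S_k\le C\ell(1+\|w\|^{-1})$. For $k\le(N/\delta)^4$ this follows from (3.10). For larger $k$, Lemma 3.2 gives

$$A_k=\log\hat y+O(\delta^2/N^2) \tag{3.12}$$

on $\mathcal Q$, and the bound follows because $\log\hat y$ is Lipschitz.

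*(ii) $N\gamma\ge C_1(1+\|w\|)$ and $k\le C_2\ell/\gamma$.* Here $h_k\le C\ell$, and (3.10) gives the claim.

*(iii) $N\gamma\ge C_1(1+\|w\|)$ and $k>C_2\ell/\gamma$.* On the ball containing the arguments of $\rho_k$ we have $\gamma(\cdot)\ge\gamma/2\ge1/N$. By Lemma 3.4, (3.12) holds on this ball, and $\hat y$ equals a single $y_V$ there. The second derivatives of $\log y_V$ are bounded on $\mathcal Q$, so $S_k\le CW/N$. This completes the proof of (3.11).

We next bound the probability that $\gamma$ is small. For each $F\in\mathcal F$, cover $\mathcal Q$ by finitely many cubes, on each of which some partial derivative $\partial_iF$ stays away from zero. Within such a cube, and given the other counts, the condition $|F(b/N)|\le t$ allows at most $C(Nt+1)$ values of $b_i$. Each value has probability at most $C/\sqrt N$. Therefore

$$P(\gamma\le t\mid\Omega)\le C(Nt+1)/\sqrt N,$$

and

$$E_\Omega\min\Big\{1,\frac\ell{N\gamma}\Big\}\le\int_0^1\min\Big\{1,\frac{C\ell}{u\sqrt N}\Big\}\,du\le\frac{C\ell^2}{\sqrt N}.$$

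Together with (3.11) and the independence of $b$ and $w$, this proves (3.2).

Finally, let $\varphi=A_k-\log\mu$ on $N\mathcal Q$, and $\varphi=0$ elsewhere. By Lemma 2.1, $\|\varphi\|\le C$ for all $k$. On $\Omega$,

$$\mathrm{PUKLA}(k)+L(b,\mu)-\mathrm{KL}(\mu,y^k(b))=\sum_i\big(\mu_i\varphi_i(b)-b_i\varphi_i(b-e_i)\big).$$

Hudson's identity states that $\mu_iE\varphi_i(b)=E\,b_i\varphi_i(b-e_i)$, so the right side has unconditional mean zero. It is bounded by $C(N+\sum_ib_i)$, so its mean given $\Omega$ is $O(e^{-cN})$. Similarly, $E_\Omega L(b,\mu)=L(\mu,\mu)+O(e^{-cN})$. Hence, uniformly in $k$,

$$B(k)=E_\Omega\big(m\,\mathrm{REKL}(k)-\mathrm{PUKLA}(k)\big)+O(e^{-cN}), \tag{3.13}$$

and (3.1) follows from (3.2). □

## 4 Application to Positron Emission Tomography

REKL is meant to locate, on average, the iteration of least risk. Theorem 3.1 justifies this with no limit on the number of iterations. The unknown constant can also be removed, by the correction that Massa and Benvenuto (2020) introduced for fixed $k$.

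**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, let $\bar k$ minimize $E_\Omega\mathrm{REKL}(k)$ over all $k\ge1$, to within $1/N$. Then*

$$R(\bar k)\le\Big(1+C\,\frac{\log^3(N/\delta)}{\sqrt N}\Big)\inf_{k\ge1}R(k).$$

*Moreover, for every $k\ge1$,*

$$\big|E_\Omega\big(m\,\mathrm{REKL}(k)+L(b,b)-m/2\big)-R(k)\big|\le C\eta(k).$$

*Proof.* By (3.1), $R(\bar k)\le\inf_kR(k)+C\eta(\infty)$. The fit has the same sum as $b$, so the log-sum inequality gives

$$R(k)\ge E_\Omega\mathrm{KL}\Big(N,\sum_ib_i\Big)\ge\frac cNE_\Omega\Big(\sum_ib_i-N\Big)^2\ge c .$$

This proves the first claim. For the second, note that $L(b,b)-L(b,\mu)=\mathrm{KL}(b,\mu)$. On $\Omega$ this equals

$$\sum_i\Big(\frac{\epsilon_i^2}{2\mu_i}-\frac{\epsilon_i^3}{6\mu_i^2}+O\Big(\frac{\epsilon_i^4}{\mu_i^3}\Big)\Big),\qquad\epsilon=b-\mu,$$

and its mean is $m/2+O(1/N)$. □

A system with two pixels, one of them inactive, shows that Theorem 3.1 is sharp and that uniformity in $k$ is needed.

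**Proposition 4.2.** *Let*

$$K=\begin{pmatrix}1&1/3\\0&2/3\end{pmatrix},\qquad\mu=K\begin{pmatrix}0\\N\end{pmatrix},\qquad x^0=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad0<\delta\le1,$$

*and let $N\to\infty$.*

*(a) If $k\to\infty$ and $k\le\sqrt N/\log^2N$, then $B(k)=(1+o(1))\,k/(12N)$.*

*(b) If $k=o(\sqrt N)$, then $R(k)\to\infty$. On the other hand, $\inf_kR(k)$ stays bounded.*

*Proof.* Put $\alpha=3q_1/(q_1+q_2)$. A direct calculation from (2.1) gives, for $k\ge1$,

$$y^k(q)=\frac{q_1+q_2}3\,(1+\tau_k,\ 2-\tau_k)^t,\qquad\tau_0=1,\quad\tau_{l+1}=\frac{\alpha\tau_l}{1+\tau_l}.$$

Therefore

$$1/\tau_k(\alpha)=\alpha^{-k}+\sum_{l=1}^k\alpha^{-l}. \tag{4.1}$$

(a) Expand $\rho_k$ in (3.9) to second order, bounding the remainder by (3.5) with $\nu=3$. The central difference has no second order term, so only $J_k$ contributes. Then replace $b/N$ by $p$, using (3.5) again and $E_\Omega\|b/N-p\|\le C/\sqrt N$. With (3.13), this gives

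$$B(k)=\frac1{2N}\sum_ip_i\,\partial_i^2A_k(p)_i+O\big(k^2h_kN^{-3/2}\big). \tag{4.2}$$

In the stated range the error is $o(k/N)$. By (4.1), uniformly for complex $|z|\le1$,

$$k\,\tau_k(1+z/k)\longrightarrow\frac z{1-e^{-z}}=1+\frac z2+\frac{z^2}{12}+\cdots .$$

Thus $\tau_k(1)=O(1/k)$, $\tau_k'(1)=O(1)$ and $\tau_k''(1)=(1+o(1))k/6$. At $p=(1/3,2/3)$ we have $\alpha=1$, $\partial_1\alpha=2$ and $\partial_2\alpha=-1$. The sum in (4.2) is therefore

$$\tau_k''(1)\Big(\frac13\cdot\frac4{1+\tau_k(1)}-\frac23\cdot\frac1{2-\tau_k(1)}\Big)+O(1)=(1+o(1))\frac k6 .$$

(b) If $k=o(\sqrt N)$, then $k|\alpha(b)-1|\le1/2$ with probability tending to one. In that case (4.1) gives $\tau_k\ge c/k$. On $\Omega$ the loss is then at least $cN\|y^k(b/N)-p\|^2\ge cN/k^2$, which tends to infinity.

If instead $k\to\infty$ with $N$ fixed, $R(k)$ tends to $N\,E_\Omega\mathrm{KL}(p,\hat y(b/N))$. This is bounded in $N$, because $\hat y$ is Lipschitz and $\hat y(p)=p$. □

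In this example, for all large $T$ and $N$,

$$\sup_{k\le T}|B(k)|\ge\frac cN\min\Big\{T,\frac{\sqrt N}{\log^2N}\Big\}.$$

Hence (3.1) cannot be improved by more than logarithmic factors.

## 5 Concluding Remarks

For a fixed system matrix and means bounded below by a fixed fraction of $N$, we have determined the worst-case order of the bias of REKL along the EM iteration, up to logarithms. The bound grows linearly with the number of iterations until about $\sqrt N$, and then stays at about $N^{-1/2}$. For fixed $\delta$, minimizing the mean of REKL over all iterations is therefore asymptotically as good as minimizing the risk.

The constants depend on $K$, in part through (H) and (W), and we have not estimated them for a real scanner. Corollary 4.1 concerns the mean of the functional and is not an oracle inequality for the index chosen from one data set. Background emission, ART and block versions of EM are not treated here.
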